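\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\Prop}{\mathcal{P}}
\newcommand{\Rec}{\mathcal{R}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\exec}{\mathrm{exec}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\upd}{\mathrm{succ}}
\newcommand{\Cpre}{\mathrm{Cpre}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\Init}{\mathrm{Init}}
\newcommand{\sIn}{\mathsf{in}}
\newcommand{\sOut}{\mathsf{out}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\bad}{\mathit{bad}}
\newcommand{\lex}{\mathrm{lex}}
\newcommand{\until}{\mathbin{\mathcal{U}}}

\begin{document}
\sloppy
\title{Safraless Synthesis for Full KLTL with Sparse Counters}
\author{Claude}
\date{Autonomous unpublished manuscript}
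\institute{}
\maketitle

\paragraph{\textbf{Abstract.}}
KLTL is the logic of linear time and knowledge for a single agent with synchronous perfect recall. Bozianu, Dima and Filiot gave a Safraless synthesis procedure for its positive fragment, through a universal co-B\"uchi tree automaton (UCT) with exponentially many states in the size of the environment. We handle the whole logic, with a UCT over annotated actions whose number of states is linear in that of the environment.

We then show that emptiness of a UCT with $n$ states and direction set $D$ reduces to a safety game on $|D|^4\,2^{O(n\log n)}$ vectors of counters. Earlier Safraless reductions have the bound $2^{O(n^2\log n)}$. Together, the two constructions solve KLTL synthesis for a formula $\varphi$ and an environment $\M$ in time $|\M|^{O(1)}2^{O(n\log n)}$, where now $n=w\cdot2^{O(|\varphi|)}$ and $w$ is the size of the largest observation. The algorithm does not determinize any $\omega$-automaton. In the worst case, its dependence on $|\M|$ is unconditionally optimal up to the constant in the exponent, already for one fixed formula.

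\section{Introduction}

Reactive synthesis asks for a program that meets a temporal specification against every behaviour of its environment. The classical solution \cite{PR89} determinizes a B\"uchi automaton by Safra's construction \cite{Saf88}. Kupferman and Vardi \cite{KV05} showed how to work with universal co-B\"uchi tree automata (UCT) instead, so that Safra's construction appears only in the correctness proof. In a widely used form of their \emph{Safraless} approach \cite{SF07,FJR11}, each state of the UCT carries a counter. One solves a safety game on vectors of counters, and represents sets of vectors by antichains.

This simplicity has had a price. For a UCT with $n$ states, the counters are allowed to reach $2^{O(n\log n)}$, so there are $2^{O(n^2\log n)}$ vectors. The construction of \cite{KV05} has the same bound, which is still in use \cite{KL25} and is, to our knowledge, the best one for a Safraless procedure. In contrast, determinization \cite{Pit07} followed by the parity game algorithm of Calude et al.\ \cite{CJKLS17} depends on $n$ only through a factor $2^{O(n\log n)}$.

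\paragraph{Epistemic temporal logics}
A system that sees only part of its environment is naturally specified in terms of what it knows. KLTL adds to LTL an operator $K$ for this purpose. Both polarities of $K$ are useful. For instance, $\Diamond K\,\mathit{done}\wedge\Box\neg K\,\mathit{secret}$ requires the system to learn one fact without ever learning another.

\paragraph{Synthesis from epistemic specifications}
Van der Meyden and Vardi \cite{MV98} proved that single-agent KLTL realizability is \textsf{2ExpTime}-complete. Their algorithm translates alternating tree automata into nondeterministic ones. Bozianu, Dima and Filiot \cite{BDF14} gave a Safraless procedure for the \emph{positive} formulas, in which $K$ occurs only under an even number of negations. For an environment with state set $S$, their main theorem provides a UCT with $O(2^{|S|+|\varphi|})$ states, and their bound on the resulting safety game is doubly exponential in $|S|$. They leave full KLTL for future work.

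\paragraph{Contributions}
We extend their theorem to all formulas, reduce the number of states, and close the gap between Safraless and determinization-based procedures.
\begin{enumerate}
\item For every single-agent KLTL formula $\varphi$, we build a UCT with $|S|\cdot2^{O(|\varphi|)}$ states over an alphabet of annotated actions. Erasing the annotations from its language gives exactly the strategies that realize $\varphi$ (Theorem~\ref{thm:uct}). Annotations are unavoidable, even for positive formulas.
\item For every UCT with $n$ states and direction set $D$, the counter game can be restricted to $|D|^4\,2^{O(n\log n)}$ \emph{sparse} vectors (Theorem~\ref{thm:sparse}). It is enough that $n$ bound the number of initial states and the number of states used in each direction. This is the main technical result, and it also applies to ordinary LTL synthesis.
\item We obtain an antichain algorithm for KLTL synthesis that runs in time $|\M|^{O(1)}2^{O(n\log n)}$, where $n=w\cdot2^{O(|\varphi|)}$ and $w$ is the size of the largest observation of the environment $\M$ (Theorem~\ref{thm:main}).
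\end{enumerate}
We also show that, for one fixed formula, no algorithm runs in time $2^{o(|\M|\log|\M|)}$, and that the costs of the model and of the formula multiply in the exponent (Section~\ref{sec:lower}).

The first construction combines the knowledge annotations of \cite{MV98,BDF14} with a known device: existential choices are written into the input tree, as in \cite{KV05} and in the CTL$^*$ procedure of Bloem, Schewe and Khalimov \cite{BSK17}. With an existing Safraless emptiness test, it would give a bound with a quadratic exponent. The new step is to turn a succinct progress measure into one integer per state, in such a way that the usual counter update verifies it. The proof uses Safra trees in the compact form of \cite{Pit07,Sch09}, the least-signature argument of \cite{EJ91}, and the tree coding idea of Jurdzi\'nski and Lazi\'c \cite{JL17}. Such codings were recently applied to Streett and Emerson--Lei games in \cite{HJP26}. As in \cite{KV05}, Safra's construction is confined to the proof. The algorithm only updates and compares counters.

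\paragraph{Organization of the paper}
Sections~\ref{sec:kltl} and~\ref{sec:aut} recall the problem and the automata. Section~\ref{sec:uct} builds the UCT, Section~\ref{sec:sparse} introduces sparse vectors, and Section~\ref{sec:algo} gives the algorithm. Section~\ref{sec:lower} states the lower bounds. The longer proofs are given in full in the Appendix.

\section{KLTL Realizability and Synthesis}\label{sec:kltl}

\paragraph{\textbf{Environment model}}
An environment model is a tuple $\M=(\Prop,\Sigma_1,\Sigma_2,S,S_0,\Delta_e,\tau)$ with finite components. Here $\Prop$ is a set of propositions, $\Sigma_1$ and $\Sigma_2$ are the actions of the system and of the environment, $S_0\subseteq S$ is a nonempty set of initial states, $\Delta_e\subseteq S\times\Sigma_1\times\Sigma_2\times S$, and $\tau:S\to2^{\Prop}$. We write $s\to_a s'$ if $(s,a,a',s')\in\Delta_e$ for some $a'$, and we assume that for all $s$ and $a$ there is such an $s'$. The size of the model is $|\M|=|\Prop|+|\Sigma_1|+|\Sigma_2|+|S|+|\Delta_e|$.

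\paragraph{\textbf{Observations and strategies}}
Some propositions are declared visible. An \emph{observation} is a maximal set of states that agree on them. Let $\Obs$ be the set of observations, $o(s)$ the observation of $s$, and $w=\max_{o\in\Obs}|o|$. We assume that $S_0$ lies in one observation $o_{\mathrm{init}}$. If there are several initial observations, which the system sees before acting as in \cite{MV98}, one adds a fresh initial state and prefixes the specification with $\bigcirc$.

A \emph{strategy} is a map $\lambda:\Obs^*\to\Sigma_1$, that is, a $\Sigma_1$-labelled tree. The set $\exec(\M,\lambda)$ consists of the sequences $s_0s_1\dots$ with $s_0\in S_0$ and $s_i\to_{\lambda(x_i)}s_{i+1}$, where $x_i=o(s_1)\dots o(s_i)$ is the node \emph{reached} at time $i$. Let $\post_a(I,o)=\{s'\in o\mid\exists s\in I,\ s\to_a s'\}$. The states in which an execution can reach a node are given by
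\[
I_\lambda(\epsilon)=S_0,\qquad I_\lambda(xo)=\post_{\lambda(x)}(I_\lambda(x),o).
\]
The node $x$ is \emph{live} if $I_\lambda(x)\neq\emptyset$.

\paragraph{\textbf{The logic KLTL}}
Formulas are generated by
\[
\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\bigcirc\varphi\mid\varphi\until\varphi\mid K\varphi\qquad(p\in\Prop),
\]
with the usual abbreviations. Given $\lambda$, they are evaluated at pairs $(\rho,i)$ with $\rho\in\exec(\M,\lambda)$ and $i\geq0$. Propositions and the Boolean and temporal operators are read as in LTL. The formula $K\gamma$ holds at $(\rho,i)$ if $\gamma$ holds at $(\rho',i)$ for every $\rho'\in\exec(\M,\lambda)$ that reaches the same node as $\rho$ at time $i$. It therefore makes sense to say that $K\gamma$ holds at a live node.

\paragraph{\textbf{Realizability and synthesis}}
The strategy $\lambda$ \emph{realizes} $\varphi$ if $\varphi$ holds at $(\rho,0)$ for all $\rho\in\exec(\M,\lambda)$. Realizability asks whether such a strategy exists. Synthesis asks in addition for a Moore machine that computes one.

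\section{Automata and Counter Games}\label{sec:aut}

\paragraph{\textbf{Automata on infinite words}}
We use the following result \cite{VW94}. From an LTL formula $\psi$ one can compute, in time $2^{O(|\psi|)}$, a nondeterministic B\"uchi automaton with $2^{O(|\psi|)}$ states that accepts exactly the models of $\psi$. It ignores the propositions that do not occur in $\psi$.

\paragraph{\textbf{Automata on infinite trees}}
A UCT is a tuple $\T=(\Sigma,Q,Q_0,D,\Delta,\alpha)$ with $\emptyset\neq Q_0\subseteq Q$, $\alpha\subseteq Q$ and $\Delta:Q\times\Sigma\times D\to2^Q$. Its \emph{run graph} on a tree $t:D^*\to\Sigma$ has an edge from $(x,q)$ to $(xd,q')$ whenever $q'\in\Delta(q,t(x),d)$, and is restricted to the vertices reachable from $\{\epsilon\}\times Q_0$. The tree belongs to $\lang(\T)$ if no path of this graph visits $\alpha$ infinitely often.

We say that $\T$ has \emph{width} $n$ if $|Q_0|\leq n$ and, for each $d\in D$, we are given a set $Q_d$ of at most $n$ states that contains every $\Delta(q,\sigma,d)$. We assume $0\notin D$ and $n\geq2$, and discard the states that lie in none of these sets. A UCT with at most $n$ states has width $n$.

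\paragraph{\textbf{Counter games}}
A \emph{vector} is a map $F:Q\to\{-1,0,1,\dots\}$. Its support is $\supp(F)=\{q\mid F(q)\geq0\}$. Vectors are ordered pointwise and updated by
\[
\upd(F,\sigma,d)(q')=\max\{F(q)+[q'\in\alpha]\mid q\in\supp(F),\ q'\in\Delta(q,\sigma,d)\},
\]
where $\max\emptyset=-1$ and $[q'\in\alpha]$ is $1$ if $q'\in\alpha$ and $0$ otherwise.

A finite set $X$ of vectors defines a safety game $G(\T,X)$. Player~1 first picks $F\in X$ with $Q_0\subseteq\supp(F)$. In each round he picks $\sigma\in\Sigma$, Player~2 picks $d\in D$, and Player~1 moves to some $F'\in X$ with $F'\geq\upd(F,\sigma,d)$. He loses if he cannot move. Up to inessential details, the game of \cite{FJR11,BDF14} is the case $X=\{-1,\dots,B\}^Q$. For $Y\subseteq X$, let
\[
\Cpre(Y)=\{F\in X\mid\exists\sigma\ \forall d\ \exists F'\in Y,\ \upd(F,\sigma,d)\leq F'\}.
\]
Player~1 wins iff some $Y\subseteq\Cpre(Y)$ contains a vector whose support includes $Q_0$.

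\begin{lemma}\label{lem:sound}
If Player~1 wins $G(\T,X)$, then $\T$ accepts a tree computed by a Moore machine with at most $|X|$ states.
\end{lemma}
\begin{proof}
Take $Y$ as above as the set of states, with outputs $\sigma$ and successors $F'$ chosen as in the definition of $\Cpre$. Let $F_x$ be the state of the machine at node $x$. Along a path of the run graph, $F_x(q)$ starts nonnegative, never decreases, and increases whenever $\alpha$ is entered. It is bounded because $X$ is finite. \qed
\end{proof}

\section{Universal Automata for Full KLTL}\label{sec:uct}

\paragraph{\textbf{Sketch of the construction}}
Each node announces which subformulas $K\gamma$ hold there. A positive announcement is checked on all executions. A negative one must come with a counterexample, which the tree spells out step by step. Two counterexamples that meet in the same state of $\M$ and of a word automaton can be merged. Hence one partial function per node describes all of them.

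\paragraph{\textbf{Threads and annotated actions}}
Let $\Gamma$ be the set of formulas $\gamma$ such that $K\gamma$ is a subformula of $\varphi$. For $\gamma\in\Gamma\cup\{\varphi\}$, let $\hat\gamma$ be the LTL formula obtained by replacing each outermost subformula $K\beta$ by a fresh proposition $k_\beta$. We identify a set $\kappa\subseteq\Gamma$ with $\{k_\beta\mid\beta\in\kappa\}$.

Take a B\"uchi automaton for each $\neg\hat\gamma$, with initial states $\Init_\gamma\neq\emptyset$. Let $\B$ be the disjoint union of these automata, with state set $Q^{\B}$ and transition function $\delta$. Then $r=|Q^{\B}|$ is $2^{O(|\varphi|)}$.

A \emph{thread} is a pair $\theta=(s,q)\in S\times Q^{\B}$. It is \emph{final} if $q$ is accepting in $\B$, and it lies \emph{over} the observation $o(s)$. We write $(s,q)\to_{a,\kappa}(s',q')$ if $s\to_a s'$ and $q'\in\delta(q,\tau(s)\cup\kappa)$.

An \emph{annotated action} is a tuple $(a,I,\kappa,f)$. Here $a\in\Sigma_1$, the set $I$ is a nonempty subset of some observation, $\kappa\subseteq\Gamma$, and $f$ is a partial map from $I\times Q^{\B}$ to threads such that
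\begin{itemize}
\item[(A1)] $\theta\to_{a,\kappa}f(\theta)$ for all $\theta\in\dom(f)$;
\item[(A2)] $\dom(f)$ meets $I\times\Init_\gamma$ for all $\gamma\in\Gamma\setminus\kappa$.
\end{itemize}

\paragraph{\textbf{The tree automaton}}
The UCT $\T_\varphi$ reads annotated actions and has direction set $\Obs$. Its states are a sink $\bot$, states $\sIn(s)$ and $\sOut(s)$ for $s\in S$, and states $\sU(\theta)$ and $\sW(\theta)$ for threads $\theta$. The initial states are $\sIn(s)$ for $s\in S_0$, $\sOut(s)$ for $s\in o_{\mathrm{init}}\setminus S_0$, and $\sU(\theta)$ for $\theta\in S_0\times\Init_\varphi$. The set $\alpha$ consists of $\bot$, all $\sW(\theta)$, and the $\sU(\theta)$ with $\theta$ final.

Fix a letter $(a,I,\kappa,f)$ and a direction $o$, and put $J=\post_a(I,o)$. Let
\[
\mathrm{all}(\theta)=\{\sU(\theta')\mid\theta\to_{a,\kappa}\theta',\ \theta'\text{ lies over }o\}.
\]
Let $\mathrm{wit}(\theta)=\{\sW(f(\theta))\}$ if $f(\theta)$ is defined and lies over $o$, and $\mathrm{wit}(\theta)=\emptyset$ otherwise. The successors of each state are as follows.
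\begin{itemize}
\item From $\bot$: $\{\bot\}$.
\item From $\sU(\theta)$: $\mathrm{all}(\theta)$.
\item From $\sW(\theta)$: $\{\bot\}$ if $\theta\notin\dom(f)$. Otherwise, $\emptyset$ if $\theta$ is final and $\mathrm{wit}(\theta)$ if it is not.
\item From $\sOut(s)$: $\{\bot\}$ if $s\in I$, and $\emptyset$ otherwise.
\item From $\sIn(s)$: $\{\bot\}$ if $s\notin I$. Otherwise, $\emptyset$ if $J=\emptyset$, and if $J\neq\emptyset$ the set
\[
\sIn(J)\ \cup\ \sOut(o\setminus J)\ \cup\bigcup_{\gamma\in\kappa,\ \theta\in I\times\Init_\gamma}\mathrm{all}(\theta)\ \cup\bigcup_{\theta\in\dom(f)}\mathrm{wit}(\theta).
\]
\end{itemize}
The alphabet is exponentially large, but we never list it. Each letter has a description of size polynomial in $|\M|$ and $r$, from which its transitions are computed directly. Appendix~\ref{app:uct} proves the following.

\begin{theorem}\label{thm:uct}
For every KLTL formula $\varphi$ and model $\M$, the UCT $\T_\varphi$ has $2|S|(r+1)+1$ states and width $2w(r+1)+1$, where $r=2^{O(|\varphi|)}$. A strategy realizes $\varphi$ in $\M$ iff it is the projection on $\Sigma_1$ of a tree in $\lang(\T_\varphi)$.
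\end{theorem}

The main theorem of \cite{BDF14} is worded for a UCT over $\Sigma_1$ itself. The next observation shows that it too must be read as a statement about the projection of a language.

\begin{proposition}
There are a model and a positive formula whose realizing strategies do not form the language of any UCT over $\Sigma_1$.
\end{proposition}
\begin{proof}
Let $\Sigma_1=\{0,1\}$. Under either action, the initial state has two distinguishable successors. From both, action $1$ leads to a sink labelled $p$ and action $0$ to a sink without $p$. Take $\varphi=K{\bigcirc}{\bigcirc}p\vee K{\bigcirc}{\bigcirc}\neg p$. For $i\in\{0,1\}$, the tree $t_i$ with $0$ at the root and $i$ elsewhere realizes $\varphi$. The tree that follows $t_1$ from one of the two successors on, and $t_0$ elsewhere, does not. Yet each of its labelled branches is a branch of $t_0$ or of $t_1$, so every UCT that accepts both also accepts it. \qed
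\end{proof}

\section{Safety Games with Sparse Counters}\label{sec:sparse}

In this section $\T$ is any UCT of width $n$. For a fixed set of directions, the usual game spends $O(n\log n)$ bits on each counter. We spend that many on the whole vector, by letting the counters share their digits.

Let $b=n+1$ and $L\geq1$. A \emph{monomial} is a number $c\,b^j$ with integers $0\leq c<b$ and $0\leq j<L$. An \emph{offset list} is a sequence $z_1,\dots,z_n$ in which $z_1=0$ and each later term is an earlier term plus a monomial. The \emph{truncations} of a number $H$ are the numbers $b^j\lfloor H/b^j\rfloor$ for $0\leq j\leq L$.

\begin{definition}
A vector $F$ is \emph{$L$-sparse} if its support lies in $Q_d$ for some $d\in D\cup\{0\}$, and there are a natural number $H<b^L$ and an offset list such that every nonnegative entry of $F$ is a truncation of $H$ plus a term of the list. We write $X_L$ for the set of $L$-sparse vectors.
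\end{definition}

Apart from the sets $Q_d$, this definition does not refer to the automaton.

\begin{lemma}\label{lem:count}
For $L=5n+\lceil\log_b(|D|+1)\rceil$, we have $|X_L|\leq|D|^4\,2^{O(n\log n)}$, and $X_L$ can be listed in time $|D|^{O(1)}2^{O(n\log n)}$.
\end{lemma}
\begin{proof}
Choosing $d$, $H$, the offset list and the entries gives at most
\[
(|D|+1)\cdot b^L\cdot(nbL)^n\cdot(n(L+1)+1)^n
\]
possibilities. Since $b\geq3$, we have $L^n\leq n!\exp(L)\leq n!\,b^L$. The product is thus at most $(|D|+1)\,b^{3L+O(n)}$, and $b^L\leq b^{5n+1}(|D|+1)$. \qed
\end{proof}

\begin{theorem}\label{thm:sparse}
Let $\T$ be a UCT of width $n$ and let $L=5n+\lceil\log_b(|D|+1)\rceil$. Then $\lang(\T)\neq\emptyset$ iff Player~1 wins $G(\T,X_L)$, a game on at most $|D|^4\,2^{O(n\log n)}$ vectors.
\end{theorem}

One implication is Lemma~\ref{lem:sound}. The other is proved in Appendix~\ref{app:sparse}, along the following lines. From an accepted tree we extract a finite strategy, each of whose memory states carries a sequence of at most $n$ ordinals. This sequence is compressed into the digits of $H$. The counter of a state $q$ reads only the prefix of $H$ that concerns $q$. Parts of $H$ are occasionally reset, which would make counters drop. The offsets compensate for this by increasing a more significant digit.

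The gain in Theorem~\ref{thm:sparse} does not come from a better analysis of the usual game. At small width, the antichains of that game can really be larger.

\begin{example}
Let $\Sigma=\{1,\dots,n\}$ and $D=\{1,\dots,nm\}$. The states are the triples $(i,j,c)$ with $i\in\Sigma$, $0\leq j\leq nm$ and $c\in\{0,1\}$. Those with $j=c=0$ are initial, and those with $c=1$ form $\alpha$. On letter $\sigma$, the state $(i,j,c)$ with $j<nm$ sends $(i,j+1,[i=\sigma])$ in direction $j+1$. There are no other transitions, so the width is $2n$.

Player~1 has to distribute $nm$ increments among $n$ counters. He thus wins on $\{-1,\dots,B\}^Q$ iff $B\geq m$. For such $B$, a vector with support $\{(i,(n-1)m,0)\mid i\in\Sigma\}$ and entries $F_i$ is winning iff $\sum_i(B-F_i)\geq m$. Equality holds for $\binom{m+n-1}{n-1}$ vectors, and no winning vector dominates two of them. For $m=n^n$, the winning region therefore has $2^{\Omega(n^2\log n)}$ maximal elements, for every $B\geq m$. The entire sparse game has $2^{O(n\log n)}$ vectors.
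\end{example}

\section{Antichain Algorithm}\label{sec:algo}

The algorithm starts from $Y=X_L$ and replaces $Y$ by $\Cpre(Y)$ until nothing changes. It answers positively iff some remaining vector has a support that includes $Q_0$, and then outputs the machine of Lemma~\ref{lem:sound}. As $\upd$ is monotone, every iterate is downward closed in $X_L$ and can be stored as the antichain of its maximal elements. A positive answer is correct for every $L$, so small values can be tried first. A negative answer is correct for the value of $L$ in Theorem~\ref{thm:sparse}. There are at most $|X_L|+1$ iterations, which gives the following.

\begin{corollary}
The algorithm decides emptiness of an explicitly given UCT of width $n$ in time $(|\Sigma|\,|D|)^{O(1)}2^{O(n\log n)}$.
\end{corollary}

For $\T_\varphi$, running through the alphabet could cost $|S|^{wr}$. This can be avoided.

\begin{lemma}\label{lem:cpre}
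Let $n=2w(r+1)+1$ and let $L$ be as in Theorem~\ref{thm:sparse}. In $G(\T_\varphi,X_L)$, one can compute $\Cpre(Y)$, with a witnessing letter for each of its vectors, in time $|\M|^{O(1)}2^{O(n\log n)}$.
\end{lemma}
\begin{proof}
Fix $F\in X_L$. Enumerate $a$, $I$, $\kappa$ and a set $E\subseteq I\times Q^{\B}$ that satisfies (A2) in the role of $\dom(f)$. Since $|\Gamma|\leq r$, there are $|\M|^{O(1)}2^{O(n)}$ choices. Once they are fixed, the transitions in direction $o$ depend only on the restriction $f_o$ of $f$ to the threads whose image lies over $o$.

For each $o$, go through the at most $(wr+1)^{wr}$ partial maps $f_o$ from $E$ to $o\times Q^{\B}$. Let $\mathcal{E}_o$ collect the domains of those that satisfy (A1) and for which the successor of $F$ in direction $o$ is dominated by an element of $Y$. A suitable $f$ exists iff $E$ is a disjoint union of sets $E_o\in\mathcal{E}_o$, one for each $o$. To test this, process the observations in turn, keeping the subsets of $E$ that can be formed so far and one decomposition of each. This takes at most $|\Obs|\,4^{wr}$ set operations. \qed
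\end{proof}

Theorems~\ref{thm:uct} and~\ref{thm:sparse} and Lemma~\ref{lem:cpre} now give the main result. The strategy is obtained by erasing the annotations from the outputs of the Moore machine.

\begin{theorem}\label{thm:main}
Let $\varphi$ be any single-agent KLTL formula and $\M$ a model whose observations have at most $w$ states. Let $n=2w(r+1)+1=w\cdot2^{O(|\varphi|)}$. The antichain algorithm decides whether $\varphi$ is realizable in $\M$, and if so outputs a finite-memory strategy that realizes it, in time
\[
|\M|^{O(1)}\cdot2^{O(n\log n)}.
\]
\end{theorem}

For a fixed formula, the time is $2^{O(|\M|\log|\M|)}$. If $w$ is also bounded, it is polynomial in $|\M|$, with a degree that depends on neither $w$ nor $\varphi$.

\section{Lower Bounds}\label{sec:lower}

The following reduction controls the model and the formula simultaneously, and does not need the operator $K$. It is proved in Appendix~\ref{app:lower}.

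\begin{theorem}\label{thm:lower}
Let $k:\mathbb{N}\to\mathbb{N}$ be computable in time $O(m)$, with $2^{k(m)}\leq\sqrt m$ for large $m$. Put $g(m)=2^{k(m)}\,m\lceil\log m\rceil$. Every language in $\mathsf{DTIME}(2^{O(g)})$ reduces in polynomial time to realizability. The reduction maps an input of length $m$ to a model of size $O(m)$ and an LTL formula of length $O(k(m)+1)$. For $k=0$, the formula is $\Diamond\Box\neg\bad$.
\end{theorem}

\begin{corollary}\label{cor:lower}
(a) There is $c>0$ such that realizability of $\Diamond\Box\neg\bad$ cannot be decided in deterministic time $2^{c|\M|\log|\M|}$.
(b) Realizability cannot be decided in deterministic time $2^{O(|\M|\log|\M|)}\cdot2^{2^{O(|\varphi|)}}$.
\end{corollary}
\begin{proof}
Take $k=0$ for (a) and $k(m)=\lfloor\log\log m\rfloor$ for (b). The time hierarchy theorem \cite{HS65} gives a language in $\mathsf{DTIME}(2^{3g})\setminus\mathsf{DTIME}(2^g)$. An algorithm as in (a), with $c$ small enough, would decide this language in time $O(2^g)$. An algorithm as in (b) would decide it in time $2^{O(m\log m)}$, whereas $g(m)=\Theta(m\log^2m)$. \qed
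\end{proof}

Part (a) matches Theorem~\ref{thm:main}. Part (b) matters for the comparison with the full version of \cite{MV98}. The running time there is displayed as $2^{O(\|E\|)}\cdot2^{2^{O(\|\psi\|)}}$ for an environment $E$ and a formula $\psi$, while the automata in its proof have $2^{\|E\|\cdot2^{O(\|\psi\|)}}$ states. With the size of models measured as it is here, no algorithm achieves a bound of the first form.

\section{Conclusion}

The counter and antichain approach extends to all single-agent KLTL specifications. On sparse vectors, it achieves the $2^{O(n\log n)}$ dependence on the automaton that was previously obtained through determinization. These are worst-case results. We have neither optimized the constants in the exponents nor implemented the procedure. A natural next step is to compute the maximal sparse predecessors of an antichain without listing $X_L$.

\begin{thebibliography}{99}
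\bibitem{BSK17} R.~Bloem, S.~Schewe, and A.~Khalimov. CTL$^*$ synthesis via LTL synthesis. In \emph{SYNT}, 2017. arXiv:1711.10636.
\bibitem{BDF14} R.~Bozianu, C.~Dima, and E.~Filiot. Safraless synthesis for epistemic temporal specifications. In \emph{CAV}, 2014. arXiv:1405.0424.
\bibitem{CJKLS17} C.~S. Calude, S.~Jain, B.~Khoussainov, W.~Li, and F.~Stephan. Deciding parity games in quasipolynomial time. In \emph{STOC}, 2017.
\bibitem{CKS81} A.~K. Chandra, D.~Kozen, and L.~J. Stockmeyer. Alternation. \emph{J. ACM}, 28(1), 1981.
\bibitem{EJ91} E.~A. Emerson and C.~S. Jutla. Tree automata, mu-calculus and determinacy. In \emph{FOCS}, 1991.
\bibitem{FJR11} E.~Filiot, N.~Jin, and J.-F. Raskin. Antichains and compositional algorithms for LTL synthesis. \emph{Formal Methods in System Design}, 39(3), 2011.
\bibitem{GM59} E.~N. Gilbert and E.~F. Moore. Variable-length binary encodings. \emph{Bell System Technical Journal}, 38(4), 1959.
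\bibitem{HS65} J.~Hartmanis and R.~E. Stearns. On the computational complexity of algorithms. \emph{Trans. AMS}, 117, 1965.
\bibitem{HJP26} D.~Hausmann, M.~Jurdzi\'nski, and N.~Piterman. Solving Streett and Emerson-Lei games with universal trees. arXiv:2608.16500, 2026.
\bibitem{JL17} M.~Jurdzi\'nski and R.~Lazi\'c. Succinct progress measures for solving parity games. In \emph{LICS}, 2017.
\bibitem{KL25} O.~Kupferman and O.~Leshkowitz. Synthesis with guided environments. arXiv:2503.10819, 2025.
\bibitem{KV05} O.~Kupferman and M.~Y. Vardi. Safraless decision procedures. In \emph{FOCS}, 2005.
\bibitem{MV98} R.~van der Meyden and M.~Y. Vardi. Synthesis from knowledge-based specifications. In \emph{CONCUR}, 1998. Full version: arXiv:1307.6333.
\bibitem{Pit07} N.~Piterman. From nondeterministic B\"uchi and Streett automata to deterministic parity automata. \emph{Logical Methods in Computer Science}, 3(3), 2007.
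\bibitem{PR89} A.~Pnueli and R.~Rosner. On the synthesis of a reactive module. In \emph{POPL}, 1989.
\bibitem{Saf88} S.~Safra. On the complexity of $\omega$-automata. In \emph{FOCS}, 1988.
\bibitem{Sch09} S.~Schewe. Tighter bounds for the determinisation of B\"uchi automata. In \emph{FoSSaCS}, 2009.
\bibitem{SF07} S.~Schewe and B.~Finkbeiner. Bounded synthesis. In \emph{ATVA}, 2007.
\bibitem{VW94} M.~Y. Vardi and P.~Wolper. Reasoning about infinite computations. \emph{Information and Computation}, 115(1), 1994.
\bibitem{Yan08} Q.~Yan. Lower bounds for complementation of $\omega$-automata via the full automata technique. \emph{Logical Methods in Computer Science}, 4(1), 2008.
\end{thebibliography}

\appendix

\section{Correctness of the UCT Construction (Proof of Theorem~\ref{thm:uct})}\label{app:uct}

The number of states is immediate. For the width, let $Q_o$ consist of $\bot$ and the states whose component in $S$ belongs to $o$. It remains to determine the language.

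Fix a strategy $\lambda$ and a map $\kappa$ from nodes to subsets of $\Gamma$. A \emph{continuation} from a live node $x$ is a sequence $s_0s_1\dots$ with $s_0\in I_\lambda(x)$ and $s_i\to_{\lambda(x_i)}s_{i+1}$, where $x_0=x$ and $x_{i+1}=x_i\,o(s_{i+1})$. The continuations from $x$ are exactly the suffixes, from time $|x|$ on, of the executions that reach $x$. The \emph{trace} of a continuation is the word $(\tau(s_i)\cup\kappa(x_i))_{i\geq0}$.

The \emph{thread graph} has vertices $(x,\theta)$ with $\theta\in I_\lambda(x)\times Q^{\B}$. It has an edge from $(x,\theta)$ to $(xo,\theta')$ if $\theta\to_{\lambda(x),\kappa(x)}\theta'$ and $\theta'$ lies over $o$. A vertex is \emph{recurrent} if some path from it contains infinitely many final threads. Say that $\gamma$ is \emph{refuted} at $x$ if $(x,\theta)$ is recurrent for some $\theta\in I_\lambda(x)\times\Init_\gamma$. By the choice of $\B$, this means that the trace of some continuation from $x$ violates $\hat\gamma$.

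\begin{lemma}\label{lem:truth}
The following are equivalent.
\begin{itemize}
\item[(i)] For all live $x$ and $\gamma\in\Gamma$: $\gamma\in\kappa(x)$ iff $\gamma$ is not refuted at $x$.
\item[(ii)] For all live $x$ and $\gamma\in\Gamma$: $\gamma\in\kappa(x)$ iff $K\gamma$ holds at $x$.
\end{itemize}
When they hold, $\lambda$ realizes $\varphi$ iff $\varphi$ is not refuted at $\epsilon$.
\end{lemma}
\begin{proof}
Let $\gamma\in\Gamma\cup\{\varphi\}$, and suppose that (ii) holds for all $\beta$ such that $K\beta$ is a subformula of $\gamma$. Then $\gamma$ holds at $(\rho,i)$ iff the trace of the suffix of $\rho$ from time $i$ satisfies $\hat\gamma$. Hence $K\gamma$ holds at a live node iff $\gamma$ is not refuted there. Both implications follow by induction on the length of $\gamma$. The last claim is the case $\gamma=\varphi$ at the root. \qed
\end{proof}

\paragraph{\textbf{Accepted trees realize $\varphi$}}
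Let $t(x)=(\lambda(x),I(x),\kappa(x),f_x)$ be an accepted tree. Its run graph does not contain $\bot$.

Let $x$ be live, and let $o$ be its last observation, or $o_{\mathrm{init}}$ for the root. We claim that the run graph contains at $x$ all states $\sIn(s)$ with $s\in I_\lambda(x)$ and all states $\sOut(s)$ with $s\in o\setminus I_\lambda(x)$, and that $I(x)=I_\lambda(x)$. The presence of these states forces $I(x)\cap o=I_\lambda(x)\neq\emptyset$. As $I(x)$ lies in one observation, it follows that $I(x)=I_\lambda(x)$. The $\sIn$ states then send the required states to every live child, and the claim follows by induction.

We check (i). If $\gamma\in\kappa(x)$, every path of the thread graph from $\{x\}\times(I(x)\times\Init_\gamma)$ is copied by $\sU$ states of the run graph from its second vertex on. It thus has finitely many final threads, and $\gamma$ is not refuted at $x$. In the same way, the initial $\sU$ states show that $\varphi$ is not refuted at $\epsilon$.

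If $\gamma\notin\kappa(x)$, then (A2) provides $\theta_0\in\dom(f_x)\cap(I(x)\times\Init_\gamma)$. Put $x_0=x$. Given a live $x_i$ and $\theta_i\in\dom(f_{x_i})$, let $\theta_{i+1}=f_{x_i}(\theta_i)$ and $x_{i+1}=x_io$, where $\theta_{i+1}$ lies over $o$. By (A1) this is an edge of the thread graph, and $x_{i+1}$ is live. An $\sIn$ state at $x_i$ sends $\sW(\theta_{i+1})$ to $x_{i+1}$, so $\theta_{i+1}\in\dom(f_{x_{i+1}})$. We obtain an infinite path. If it had only finitely many final threads, a tail of the sequence $(x_i,\sW(\theta_i))$ would be an infinite path of the run graph inside $\alpha$. So $\gamma$ is refuted at $x$. By Lemma~\ref{lem:truth}, $\lambda$ realizes $\varphi$.

\paragraph{\textbf{Realizing strategies can be annotated}}
Let $\lambda$ realize $\varphi$. At live nodes, put $I(x)=I_\lambda(x)$ and define $\kappa(x)$ by (ii). Label every other node by $(\lambda(x),\{s\},\Gamma,\emptyset)$ for an arbitrary state $s$.

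The \emph{distance} of a recurrent vertex is the length of a shortest path from it to a recurrent vertex with a final thread. Every recurrent vertex has a recurrent successor. If its thread is not final, it has one of smaller distance. At a live $x$, let $\dom(f_x)$ be the set of $\theta$ with $(x,\theta)$ recurrent, and let $f_x(\theta)$ be the thread of a recurrent successor of least distance. Then (A1) holds, and (A2) follows from (i).

By induction on the depth, the run graph visits only live nodes, and at such a node $x$ it contains $\sIn(s)$ only if $s\in I(x)$, $\sOut(s)$ only if $s\notin I(x)$, $\sU(\theta)$ only if $(x,\theta)$ is a non-recurrent vertex of the thread graph, and $\sW(\theta)$ only if $(x,\theta)$ is a recurrent one. For the $\sU$ states, this uses Lemma~\ref{lem:truth} and the fact that successors of non-recurrent vertices are non-recurrent. In particular $\bot$ never occurs.

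An infinite path therefore stays in $\sIn$ states, or eventually stays in $\sU$ states, or eventually stays in $\sW$ states. In the first two cases it visits $\alpha$ finitely often. The third case is impossible, since the distance would decrease forever. So the tree is accepted. \qed

\section{Completeness of Sparse Counters (Proof of Theorem~\ref{thm:sparse})}\label{app:sparse}

Assume $\lang(\T)\neq\emptyset$. We construct a set $Y\subseteq X_L$ with $Y\subseteq\Cpre(Y)$ that contains a vector of support $Q_0$.

\subsection{Records}

A \emph{record} $R$ consists of a set $A$ contained in some $Q_d$ with $d\in D\cup\{0\}$, a rooted tree on $\{1,\dots,k\}$ in which parents are smaller than their children, and a surjection $h:A\to\{1,\dots,k\}$. The elements of the tree are called \emph{cells}. Note that $k\leq n$, and that $k=0$ if $A$ is empty. Records are a variant of the compact Safra trees of \cite{Pit07,Sch09}. Choosing $d$, the partial map $h$ and the parents shows that their number is at most
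\begin{equation}\label{eq:records}
(|D|+1)(n+1)^n n^n\leq(|D|+1)\,b^{2n}.
\end{equation}

Let $\pi(v)$ be the set of cells on the path from the root to $v$, including $v$. Write $v\prec v'$ if $v\neq v'$ and the least element of the symmetric difference of $\pi(v)$ and $\pi(v')$ lies in $\pi(v')$. This is a strict total order, in which a cell precedes its descendants. For $p\in\pi(v)$, let $c(p,v)$ be the child of $p$ in $\pi(v)$, or $\infty$ if $p=v$. Directly from the definition,
\begin{equation}\label{eq:order}
v\preceq v'\text{ and }p\in\pi(v)\cap\pi(v')\quad\Longrightarrow\quad c(p,v')\leq c(p,v).
\end{equation}

The \emph{step} from $R$ on $(\sigma,d)$ produces a record $R'$ on $A'=\bigcup_{q\in A}\Delta(q,\sigma,d)$, as follows.
\begin{enumerate}
\item Give each \emph{old} cell $v\leq k$ a \emph{new} child $v+k$. The notation $\pi$, $\prec$, $c$ extends to the larger tree.
\item For $q'\in A'$, let $h^*(q')$ be the $\prec$-largest of the cells $h(q)+k\,[q'\in\alpha]$, over all $q\in A$ with $q'\in\Delta(q,\sigma,d)$.
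\item Call an old cell \emph{vacant} if it is not in the image of $h^*$. Let $h^\circ(q')$ be the least vacant cell of $\pi(h^*(q'))$ if there is one, and $h^*(q')$ otherwise.
\item \emph{Keep} only the cells in the image of $h^\circ$. Renumber them by the increasing bijection $\nu$ onto $\{1,\dots,k'\}$, and put $h'=\nu\circ h^\circ$.
\end{enumerate}
If $v$ is old and $\pi(v)$ has no vacant cell, then $v=h^*(q')=h^\circ(q')$ for some $q'$, so $v$ is kept. This applies to every proper ancestor of a kept cell. Hence the kept cells form a tree, and $R'$ is a record. Kept cells that are new or vacant are leaves of this tree. Moreover $\nu(v)\leq v$, with equality iff all of $1,\dots,v$ are kept.

The \emph{index} $e$ of the step is the least vacant cell, or $k+1$ if there is none. All cells $v<e$ are kept and satisfy $\nu(v)=v$. The step is \emph{green} if $e\leq k$ and $e$ is kept. In that case $\nu(e)=e$.

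\subsection{Signatures}

For a sequence $\mu$, we write $\mu_{\leq j}$ for its prefix of length $j$.

\begin{lemma}\label{lem:sig}
There is a set $\Rec$ of records, one of which has $A=Q_0$, together with a letter $\sigma_R$ and a sequence $\mu(R)$ of ordinals, one per cell, for each $R\in\Rec$, such that the following holds. For all $R\in\Rec$ and $d\in D$, the step from $R$ on $(\sigma_R,d)$ leads to some $R'\in\Rec$. If $e$ is its index, then
\[
\mu(R')_{\leq e-1}\leq_\lex\mu(R)_{\leq e-1},
\qquad\text{and}\qquad
\mu(R')_{\leq e}<_\lex\mu(R)_{\leq e}\ \text{ if it is green.}
\]
\end{lemma}
\begin{proof}
Let $t\in\lang(\T)$. In its run graph, write $\xi\Rightarrow\xi'$ if there is a nonempty path from $\xi$ to $\xi'$ and the state of $\xi'$ is in $\alpha$. There is no infinite $\Rightarrow$-chain, so $\rk(\xi)=\sup\{\rk(\xi')+1\mid\xi\Rightarrow\xi'\}$ defines an ordinal rank. Ranks do not increase along edges, and they decrease along edges that enter $\alpha$.

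Let $R_\epsilon$ be the one-cell record on $Q_0$, and let $R_{xd}$ result from $R_x$ by the step on $(t(x),d)$. The set $A$ of $R_x$ is the set of states that occur at $x$ in the run graph. We attach an ordinal $m_x(v)$ to each cell of $R_x$ so that, for all $q\in A$ and $v\in\pi(h(q))$,
\begin{equation}\label{eq:inv}
\rk(x,q)\leq m_x(v),\quad\text{with strict inequality if }v\neq h(q).
\end{equation}
At the root, take the largest rank of an initial vertex. In the step from $x$ to $xd$, a kept cell that is old and not vacant retains its ordinal. Any other kept cell $v$ is a leaf, and it receives the maximum of $\rk(xd,q')$ over the finitely many $q'$ with $h^\circ(q')=v$.

For these leaves, (\ref{eq:inv}) is clear. For the other cells, take $q'\in A'$ and an old cell $v\in\pi(h^*(q'))$. Let $q$ attain the maximum that defines $h^*(q')$. Then $v\in\pi(h(q))$, so
\[
\rk(xd,q')\leq\rk(x,q)\leq m_x(v).
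\]
If $v\neq h^*(q')$, then $q'\in\alpha$ or $v\neq h(q)$, and one of the two inequalities is strict. A proper ancestor of $h^\circ(q')$ differs from $h^*(q')$, so (\ref{eq:inv}) is preserved. A vacant cell differs from every $h^*(q')$, so the ordinal of a kept vacant cell strictly decreases. Thus $m_{xd}(v)=m_x(v)$ for $v<e$, and $m_{xd}(e)<m_x(e)$ if the step is green.

Let $\Rec=\{R_x\mid x\in D^*\}$. For $R\in\Rec$, choose $x$ with $R_x=R$ and $m_x$ lexicographically least, and put $\sigma_R=t(x)$ and $\mu(R)=m_x$. Then $R'=R_{xd}$ and $\mu(R')\leq_\lex m_{xd}$. Taking prefixes gives both inequalities. \qed
\end{proof}

\subsection{Coding Signatures by Digits}

We use a form of the tree coding of \cite{JL17}, obtained from the alphabetic codes of Gilbert and Moore \cite{GM59}. For words over $\{0,\dots,b-1\}$, write $u\ll u'$ if they differ at a position that both have, and $u'$ has the larger digit at the first such position.

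\begin{lemma}\label{lem:code}
Let $Z$ be a finite nonempty set of finite sequences of ordinals. One can assign a word $u(\eta)$ to every nonempty prefix $\eta$ of a member of $Z$ so that
\begin{itemize}
\item[(a)] $u(\eta\beta)\ll u(\eta\beta')$ whenever $\eta\beta$ and $\eta\beta'$ are such prefixes and $\beta'<\beta$ are ordinals;
\item[(b)] $\sum_{i=1}^{k}|u(\mu_{\leq i})|\leq\log_b|Z|+2k$ for every $\mu\in Z$ of length $k$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $N(\eta)$ be the number of members of $Z$ with prefix $\eta$. For fixed $\eta$, place disjoint half-open intervals of lengths $N(\eta\beta)/N(\eta)$ in $[0,1)$, from left to right in decreasing order of $\beta$. An interval of length $p>0$ contains an interval $[jb^{-\ell},(j+1)b^{-\ell})$ with $j$ an integer and $\ell=\lceil\log_b(2/p)\rceil\leq\log_b(1/p)+2$. Let $u(\eta\beta)$ be $j$ written with $\ell$ digits. The chosen subintervals are disjoint and ordered as required, which gives (a). The logarithms telescope along $\mu$, which gives (b). \qed
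\end{proof}

\subsection{From Signatures to Counters}

Apply Lemma~\ref{lem:code} to $Z=\{\mu(R)\mid R\in\Rec\}$. For $R\in\Rec$, put $u_i=u(\mu(R)_{\leq i})$. For a cell $v$ of $R$, let $\val_R(v)$ be the number whose $L$ digits in base $b$, most significant first, are
\[
u_1\,y_1\,u_2\,y_2\cdots u_v\,y_v\,0\cdots0,
\qquad
y_i=\begin{cases}b-c(i,v)&\text{if }i\in\pi(v)\setminus\{v\},\\0&\text{otherwise.}\end{cases}
\]
Each $y_i$ is a single digit, and it is nonzero in the first case. The word fits in $L$ digits, since $\log_b|Z|+3n\leq L$ by (\ref{eq:records}). Define $F_R(q)=\val_R(h(q))$ for $q\in A$, and $F_R(q)=-1$ otherwise.

\begin{lemma}\label{lem:issparse}
$F_R$ is $L$-sparse.
\end{lemma}
\begin{proof}
Let $H$ have the $L$ digits $u_1\,0\,u_2\,0\cdots u_k\,0\cdots0$. Then $\val_R(v)$ is the truncation of $H$ after $u_v$, plus the number $z_v$ formed by the digits $y_i$ alone, in their positions. We have $z_1=0$. If $v$ has parent $p$, then $z_v-z_p$ is the monomial with digit $b-v$ in the position that follows $u_p$. So $z_1,\dots,z_k$, padded with zeros, is an offset list. \qed
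\end{proof}

\begin{lemma}\label{lem:mono}
If the step from $R\in\Rec$ on $(\sigma_R,d)$ leads to $R'$, then $\upd(F_R,\sigma_R,d)\leq F_{R'}$.
\end{lemma}
\begin{proof}
Let $q\in A$ and $q'\in\Delta(q,\sigma_R,d)$. Put $v=h(q)$, $v^*=h^*(q')$ and $v^\circ=h^\circ(q')$. Then $v\preceq v^*$, and $v\prec v^*$ if $q'\in\alpha$. Let $V=\val_R(v)$ and $V'=\val_{R'}(\nu(v^\circ))$. We have to show that $V'\geq V+[q'\in\alpha]$.

Write $u_i,y_i$ and $u_i',y_i'$ for the components of $V$ and $V'$, and put $\mu=\mu(R)$ and $\mu'=\mu(R')$. Lemma~\ref{lem:code}(a), applied at the first difference between $\mu$ and $\mu'$, gives the following rule.
\begin{quote}
$(*)$ Suppose that $j\leq\min(v,\nu(v^\circ))$ and that $y_i=y_i'$ for all $i<j$. If $\mu'_{\leq j}<_\lex\mu_{\leq j}$, then $V'>V$. If $\mu'_{\leq j}=\mu_{\leq j}$, then $u_i=u'_i$ for all $i\leq j$, so $V$ and $V'$ agree up to the end of $u_j$.
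\end{quote}

If $e=1$, the root is vacant. It lies in $\pi(v^*)$, so it is kept and the step is green. Lemma~\ref{lem:sig} and $(*)$ with $j=1$ give $V'>V$.

Now let $e>1$, and let $p$ be the largest element of $\pi(v)\cap\pi(v^*)$ that is smaller than $e$. No cell of $\pi(p)$ is vacant, so $\pi(p)\subseteq\pi(v^\circ)$, and $\nu$ fixes $\pi(p)$ pointwise. Hence $p\leq\min(v,\nu(v^\circ))$ and $y_i=y'_i$ for $i<p$. By Lemma~\ref{lem:sig}, $\mu'_{\leq p}\leq_\lex\mu_{\leq p}$. If this inequality is strict, we are done by $(*)$. Otherwise $V$ and $V'$ agree up to the end of $u_p$, and their next digits are $y_p$ and $y'_p$.

Let $c=c(p,v)$ and $c^*=c(p,v^*)$. By (\ref{eq:order}), $c^*\leq c$. If $c^*=\infty$, then $v=v^*=v^\circ=p$. In this case $q'\notin\alpha$ and $V'=V$, as required.

Suppose that $c^*$ is finite. Since $\pi(p)$ has no vacant cell, $c^*\in\pi(v^\circ)$. So $c^*$ is kept and $y_p'=b-\nu(c^*)>0$. If $\nu(c^*)<c$, which includes the case $c=\infty$, then $y'_p>y_p$ and $V'>V$.

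The remaining case is $\nu(c^*)=c^*=c$. Then $c$ is an old cell in $\pi(v)\cap\pi(v^*)$, and the maximality of $p$ gives $p<e\leq c\leq k$. As $\nu(c)=c$, all cells up to $c$ are kept. In particular $e$ is kept, so the step is green. We have $y_p=y'_p$. For $p<i<e$, both $y_i$ and $y_i'$ are zero, because both paths go directly from $p$ to $c$. Finally, $e\leq c\leq\min(v,\nu(v^\circ))$. Lemma~\ref{lem:sig} and $(*)$ with $j=e$ give $V'>V$. \qed
\end{proof}

By Lemmas~\ref{lem:issparse} and~\ref{lem:mono}, the set $Y=\{F_R\mid R\in\Rec\}$ satisfies $Y\subseteq X_L$ and $Y\subseteq\Cpre(Y)$. It contains a vector of support $Q_0$, so Player~1 wins $G(\T,X_L)$. \qed

\section{The Lower Bound (Proof of Theorem~\ref{thm:lower})}\label{app:lower}

The system will write computations of an alternating machine, and hidden monitors will check them. A monitor with $O(m)$ states cannot remember both the position and the content of a block of tape. It will use a linear order on contents to notice infinitely many errors nonetheless. Orderings of states play a related role in the lower bounds for B\"uchi complementation \cite{Yan08}.

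\paragraph{\textbf{The machine}}
By \cite{CKS81}, a language in $\mathsf{DTIME}(2^{O(g)})$ is decided by an alternating machine in space $O(g)$. We may assume that the machine has one tape, makes at least one step, and halts on all branches. We may also assume that each step is determined by a bit of the existential player, followed by a bit of the universal player. Configurations are words over a fixed alphabet $\Lambda$, with the control state attached to the scanned square.

Short inputs are handled by a table, so let the input length $m$ be large. Put $k=k(m)$, $\ell=\lfloor\log m/(4\log|\Lambda|)\rfloor$ and $C=\Lambda^\ell$. Then $|C|\leq m^{1/4}$. Choose $J=O(m)$ so that $2^kJ\ell$ exceeds the space used. We divide the tape into $2^k$ \emph{segments}, each made of $J$ \emph{blocks} of $\ell$ squares. Block $j$ of segment $y$ has position $(y,j)$.

\paragraph{\textbf{The model}}
The actions of the system are the letters of a fixed alphabet, in which it is expected to write a sequence of \emph{sweeps}. A sweep starts with a header letter that carries an existential bit. It continues with an \emph{old} and a \emph{new} configuration, written on two tracks, with separators after blocks and segments. At each step the environment chooses a bit. The bit chosen in reply to a header is the universal bit of that sweep.

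A state of the model consists of the last bit of the environment, initially $0$, and a state of one of a constant number of \emph{monitors}. Only the bit is visible. A monitor is a complete nondeterministic automaton that reads the letters and the bits, and whose states are labelled by invisible propositions. The monitor is chosen initially and never changes.

A first group of monitors can show $\bad$ infinitely often exactly when one of the following conditions fails.
\begin{enumerate}
\item The output is a sequence of sweeps, with $\ell$ squares per block, $J$ blocks per segment and $2^k$ segments per sweep.
\item In each sweep, the old track is a non-halting configuration. The new track is its successor under the two bits, and is not rejecting.
\item The old track is the initial configuration in the first sweep, and in each sweep that follows an \emph{accepting} sweep, that is, one whose new track is accepting.
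\item There are infinitely many accepting sweeps.
\end{enumerate}
Conditions 1--3 are checked by deterministic monitors with a $\bad$ sink, using a separate monitor for each count. Each has $O(m)$ states. The monitor for condition~4 guesses a moment from which it shows $\bad$. It moves to an unlabelled sink if it later sees an accepting control state on the new track.

\paragraph{\textbf{Copy errors}}
A \emph{copy error} of type $(v,v')$, where $v\neq v'$, is a position that holds $v\in C$ on the new track of a non-accepting sweep and $v'$ on the old track of the next sweep. We add two copy monitors, one for a linear order on $C$ and one for its reverse.

A copy monitor starts \emph{idle}, holding an arbitrary $v\in C$. While idle, it may wait, or it may replace $v$ by its predecessor in the order and show $\bad$ for one step. It shows $\bad$ in no other way. At a header, it may also start a \emph{test}, which has three stages.
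\begin{itemize}
\item[(a)] It counts segments, picks a block $(y,j)$ of the current sweep, and checks that the new track holds $v$ there. For one step it then shows a proposition $\mathit{from}$, together with $y$ in binary on propositions $p_1,\dots,p_k$.
\item[(b)] It forgets $v$ and $y$, and counts blocks modulo $J$. It crosses exactly one header, checking that the finished sweep was not accepting. It picks a block of the second sweep whose distance from the first block is a multiple of $J$. The position of this block is $(y',j)$ for some $y'$.
\item[(c)] It stores the old track $v'$ of that block and counts the remaining segments, which determines $y'$. At the next header it shows a proposition $\mathit{to}$ for one step, together with $y'$ on $p_1,\dots,p_k$. It then becomes idle with value $v'$.
\end{itemize}
If a check fails or no block is picked in time, the monitor enters an unlabelled sink. Stage~(b) needs $O(J)$ states. The rest needs $O(|C|\,2^k\ell)=O(m^{3/4}\log m)$ states. All monitors have bounded out-degree, so $|\M|=O(m)$, and $\M$ is computable in polynomial time.

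The formula is $\psi\to\Diamond\Box\neg\bad$, where
\[
\psi=\Box\Big(\mathit{from}\to\bigwedge_{i=1}^{k}\big(p_i\leftrightarrow(\neg\mathit{to}\until(\mathit{to}\wedge p_i))\big)\Big).
\]
It has length $O(k+1)$. For a completed test, $\psi$ says that $y=y'$. It holds trivially for the first group of monitors, and it can be omitted if $k=0$.

\paragraph{\textbf{Correctness}}
Assume conditions 1--4. We claim that some copy monitor has a run that satisfies $\psi$ and shows $\bad$ infinitely often iff there are infinitely many copy errors.

In such a run, every test is completed and compares equal positions. If there were finitely many errors, all sufficiently late tests would leave the stored value unchanged. The value would then decrease infinitely often without ever increasing, which is impossible.

Conversely, if there are infinitely many errors, then infinitely many have the same type $(v,v')$. Take the monitor in whose order $v<v'$. It starts with $v$, tests an error of this type, descends from $v'$ to $v$, waits for a later error of this type, and so on. This run satisfies $\psi$ and shows $\bad$ infinitely often, which proves the claim.

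The output of a strategy depends only on the visible bits. Hence a strategy realizes the formula iff, for every sequence of bits, conditions 1--4 hold and there are finitely many copy errors.

If the machine accepts the input, the system repeats a winning existential strategy forever and makes no errors. Suppose that the machine rejects, and fix any strategy of the system. Cut the sweeps into phases, each of which ends with an accepting sweep. In each phase, let the environment choose its bits by a winning universal strategy, as long as the system has not erred in that phase. If conditions 1--4 held with finitely many copy errors, some complete phase would be free of errors. That phase would be an accepting computation consistent with the universal strategy, a contradiction. So the formula is realizable iff the machine accepts. \qed

\end{document}
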